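\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,a4wide}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newcommand{\Z}{{\mathbb{Z}}}
\newcommand{\pr}{{\mathbb{P}}}
\newcommand{\one}{{\mathbf 1}}

\begin{document}

\title{Translating a point mass across $[0,n]$ without spreading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hillion, Johnson and Yu showed that a time-independent average of left and right finite differences carries $\delta_0$ to $\delta_n$ through binomial laws, whose variance reaches $n/4$. We let the average involve all differences within distance $R$, where $R$ is a large absolute constant, and construct translations whose variance is bounded uniformly in $n$ and in time. We also determine how concentrated a translation can be. For concave non-decreasing $\omega$ with $\omega(0)=0$, tails of order $e^{-c\omega(x)}$ can be achieved uniformly in $n$ if and only if $\int_1^\infty\omega(x)x^{-2}dx<\infty$, and this condition is necessary even for averages of unlimited range. The best scale of exponential concentration has order $\log n$, and the best scale of Gaussian concentration has order $\sqrt n$.
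\end{abstract}

\section{Introduction and main results}

On the real line, the transport equation moves a probability measure without changing its shape. On the integers one must first choose a derivative, and the resulting motion usually spreads the measure out or makes it negative. Write $\nabla^rf(k)=f(k+1)-f(k)$, $\nabla^lf(k)=f(k)-f(k-1)$ and $b_{n,t}(k)=\binom nk t^k(1-t)^{n-k}$. Hillion, Johnson and Yu \cite[Theorem 1.2]{HJY} proved that the operator $\nabla_n=\frac kn\nabla^l+\frac{n-k}{n}\nabla^r$ satisfies
\begin{equation}\label{eq:hjy}
\frac{\partial}{\partial t}\sum_k f(k)b_{n,t}(k)=n\sum_k(\nabla_nf)(k)b_{n,t}(k).
\end{equation}
Thus $\nabla_n$ moves $\delta_0$ to $\delta_n$, but halfway along the mass is spread over about $\sqrt n$ sites. We ask how much of this spreading is forced when the derivative may average more than two differences.

\begin{defi}\label{def:der}
A derivative on $\Z$ is an operator
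$$(\nabla f)(k)=\sum_{j\in\Z}\alpha_k(j)(\nabla^rf)(j),$$
where each $\alpha_k$ is a probability mass function. It has range $R$ if $\alpha_k(j)=0$ unless $k-R\le j<k+R$. An $n$-translation for $\nabla$ is a family $(\mu_t)_{t\in[0,1]}$ of probability measures on $\Z$ with $\mu_0=\delta_0$, $\mu_1=\delta_n$ and
\begin{equation}\label{eq:transl}
\frac{\partial}{\partial t}\sum_kf(k)\mu_t(k)=n\sum_k(\nabla f)(k)\mu_t(k)\qquad\mbox{for all bounded $f$.}
\end{equation}
The translation attains a function $\omega:[0,\infty)\to[0,\infty)$ if
$$\sum_k\mu_t(k)\,e^{\omega(|k-nt|)}\le2\qquad\mbox{for all $t\in[0,1]$.}$$
\end{defi}

Derivatives of range $1$ are the spatial derivatives of \cite[Definition 2.2]{HJY}. As there, the coefficients may depend on $n$ but not on $t$. We call $\omega$ a \emph{concave weight} if it is concave and non-decreasing with $\omega(0)=0$. Our first result shows that a fixed range is enough to keep the spread bounded.

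\begin{thm}\label{thm:upper}
There are absolute constants $R$ and $c_0>0$ with the following property. Let $n\ge2$, and let $\omega$ be a concave weight with
$$\int_1^n\frac{\omega(x)}{x^2}\,dx\le c_0.$$
Then some derivative of range $R$ has an $n$-translation, supported on $[0,n]$ and with mean $nt$, which attains $\omega$.
\end{thm}

Our second result shows that the same integral is an obstruction, whatever the range.

\begin{thm}\label{thm:lower}
Let $n\ge4$. If an $n$-translation for any derivative attains a non-decreasing function $\omega$, then
$$\int_1^{n/4}\frac{\omega(x)}{x^2}\,dx\le100.$$
\end{thm}

For concave weights and $n\geq 8$, the two integrals agree up to an absolute factor. We obtain the following consequences.

\begin{cor}\label{cor}
Let $R$ be as in Theorem \ref{thm:upper}.
\begin{enumerate}
\item For every $n$, some derivative of range $R$ has an $n$-translation whose variance is at most an absolute constant at all times.
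\end{enumerate}
The next two statements hold both for derivatives of range $R$ and for arbitrary derivatives.
\begin{enumerate}
\setcounter{enumi}{1}
\item Let $\omega$ be a concave weight. There is a $c>0$ such that $c\,\omega$ can be attained for every $n$ if and only if $\int_1^\infty\omega(x)x^{-2}dx<\infty$.
\item For $n\ge8$, the infimum of the $\lambda$ for which $x/\lambda$ can be attained has order $\log n$. The infimum of the $\lambda$ for which $(x/\lambda)^2$ can be attained has order $\sqrt n$.
\end{enumerate}
\end{cor}

So the binomial translation is optimal, up to a constant, for Gaussian concentration. Its exponential scale $\sqrt n$ can be lowered to $\log n$ and no further, and its variance $n/4$ can be lowered to a constant. We know of no earlier translation in the sense of Definition \ref{def:der} with variance $o(n)$. We have not tried to make $R$ small, and do not determine its least possible value.

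Binomial paths underlie the interpolations on graphs of Gozlan, Roberto, Samson and Tetali \cite{GRST}. Hillion and Johnson \cite{HJ} study transport in which the coefficients depend on time. With that freedom our problem is trivial, since the mass can be kept on two adjacent sites.

In numerical analysis the spreading is called numerical diffusion. Godunov's theorem \cite{God} explains why linear schemes which preserve positivity suffer from it, and non-diffusive schemes such as the one studied in \cite{AG} are non-linear. Our scheme is linear, but keeps only the required trajectory positive. In approximation theory, Gavrea, Gonska and Kacs\'o \cite{GGK} construct positive polynomial operators which are much better localized than Bernstein's, in answer to a problem of Butzer. The additional constraint here is that the weights must solve the banded differential system (\ref{eq:transl}).

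Several of our tools are classical. The logarithmic integral governs the decay of functions of exponential type; see Ingham \cite{Ing} and Koosis \cite{Koo}. The harmonic measure argument for Theorem \ref{thm:lower} and the infinite product in Lemma \ref{lem:profile} are adapted from that theory. The idea of ordering the factors of a polynomial so that its partial products stay controlled, used in Lemma \ref{lem:order}, is familiar from Chebyshev iteration \cite{LF}.

The paper is arranged as follows. In Section \ref{sec:conditions} we prove Theorem \ref{thm:lower}, and give a criterion for a system of functions to yield a translation. In Section \ref{sec:pulse} we construct a polynomial pulse which travels without spreading, but whose far tails may be negative. In Section \ref{sec:proof} we repair the tails with a small binomial component, and deduce Theorem \ref{thm:upper} and Corollary \ref{cor}.

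\section{The translation problem with a wider range}\label{sec:conditions}

We begin with the necessary condition, which uses only the bound $\|\nabla f\|_\infty\le2\|f\|_\infty$.

\begin{proof}[{\bf Proof of Theorem \ref{thm:lower}}]
One of the half-lines $\{k\le n/2\}$ and $\{k\ge n/2\}$ has $\mu_{1/2}$-measure at least $1/2$. Call it $S$, and put $G(s)=\mu_{s/n}(S)$. Iterating (\ref{eq:transl}) gives $|G^{(m)}|\le2^m$ on $[0,n]$. Hence $G$ extends to an entire function with $|G(s+{\rm i}y)|\le e^{2|y|}$ for $s\in[0,n]$.

Put $H(z)=G(n/2\pm z)e^{2{\rm i}z}$, with the sign $+$ for the first half-line and $-$ for the second. Then $|H|\le1$ on the upper half-disc of radius $a=n/2$. Markov's inequality gives $|H(x)|\le2e^{-\omega(x)}$ for $0\le x\le a$. By Taylor's formula,
$$|H({\rm i}/10)|\ge e^{-1/5}\left(\tfrac12-(e^{1/5}-1)\right)>\tfrac15.$$
Seen from ${\rm i}y$, harmonic measure of the half-disc has density
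$$\frac y\pi\left(\frac1{x^2+y^2}-\frac{a^2}{a^4+x^2y^2}\right)$$
on the diameter. For $y=1/10$ and $1\le x\le a/2$, this is at least $1/(43x^2)$. Since $\log|H|$ is subharmonic,
$$-\log5\le\log2-\frac1{43}\int_1^{n/4}\frac{\omega(x)}{x^2}\,dx.$$
The result follows because $43\log10<100$.
\end{proof}

For the construction we work on a coarser interval $[0,K]$, where each point may carry several functions of the time $s\in[0,K]$. We write $D=d/ds$. The next result places these functions on separate sites of $[0,n]$.

\begin{prop}\label{prop:realize}
Let $0=k_0<\dots<k_J=K$ be integers, called nodes, with gaps $g_l=k_{l+1}-k_l\le\Gamma$. Let $(m_\tau)$ be non-negative $C^1$ functions on $[0,K]$, called pieces. Each piece is attached to a node $i(\tau)$ and to an adjacent gap $l(\tau)\in\{i(\tau)-1,i(\tau)\}$. The end nodes have one piece each, and every other node has between $1$ and $\Gamma$. Put $p_i=\sum_{i(\tau)=i}m_\tau$ and $G_l=\sum_{l(\tau)=l}m_\tau$, and assume the following.
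\begin{enumerate}
\item $p_0(0)=p_J(K)=1$, all other $p_i(0)$ and $p_i(K)$ vanish, and $Dp_i=G_{i-1}/g_{i-1}-G_i/g_i$, where terms with index $-1$ or $J$ on the right are omitted.
\item If $\tau$ is attached to an interior node $i$, then $Dm_\tau=\sum_\sigma c_{\tau\sigma}m_\sigma$, where $|c_{\tau\sigma}|\le\Gamma$ and the sum is over $\sigma$ with $l(\sigma)\in\{i-1,i\}$.
\end{enumerate}
There is an $M_0$, depending only on $\Gamma$, such that whenever $M=n/K\ge M_0$, some derivative of range $(\Gamma+2)M$ has an $n$-translation
$$\mu_t=\sum_\tau m_\tau(Kt)\,\pi_\tau.$$
Here $\pi_\tau$ is a probability measure on $[0,n]$, supported within distance $M$ of $Mk_{i(\tau)}$.
\end{prop}

\begin{proof}
At the end nodes take $\pi_\tau=\delta_0$ and $\pi_\tau=\delta_n$. For an interior node $i$ with $T$ pieces, put $q=\lfloor M/(4T)\rfloor$. Take a block of $2Tq$ consecutive integers whose centre is within $1/2$ of $Mk_i$, and label it by repeating the pattern $1,\dots,T,T,\dots,1$. Call the two sites adjacent to the block its guards.

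Put $\theta=1/(100\Gamma)$. Let $\pi_\tau$ spread mass $1-2\theta$ uniformly over the sites labelled $\tau$, and put masses $\theta\pm\epsilon$ on the guards. We choose $\epsilon=O(1/M)$ so that the mean is $Mk_i$. All labels have the same barycentre, so $\epsilon$ does not depend on $\tau$. For large $M$ we have $|\epsilon|\le\theta/2$, and different nodes use disjoint sites.

We index the edge joining $e$ and $e+1$ by $e$. Let $\Pi_\tau(e)=\pi_\tau((e,\infty))$, let $\bar\Pi_i$ be the average of the $\Pi_\tau$ at node $i$, and put $\varepsilon_\tau=\Pi_\tau-\bar\Pi_{i(\tau)}$. Then $\varepsilon_\tau$ vanishes outside the block, $|\varepsilon_\tau|\le1/q$, and $\sum_e\varepsilon_\tau(e)=0$. The two assumptions give
\begin{equation}\label{eq:flux}
D\sum_\tau m_\tau\Pi_\tau=\sum_\sigma m_\sigma\beta_\sigma,\qquad
\beta_\sigma=\frac{\bar\Pi_{l+1}-\bar\Pi_l}{g_l}+\sum_\tau c_{\tau\sigma}\varepsilon_\tau,\qquad l=l(\sigma).
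\end{equation}
Only pieces $\tau$ at the nodes $l$ and $l+1$ occur in the last sum.

The first term of $\beta_\sigma$ is non-negative and sums to $M$. It is at least $\theta/(2\Gamma)$ on the blocks of these two nodes, and at least $1/(4\Gamma)$ on their middle thirds. The second term sums to zero and has absolute value at most $\Gamma^2/q$. So for large $M$, the function $\beta_\sigma/M$ is a probability mass function, which is at least $1/(5\Gamma M)$ on those middle thirds.

Let $\nu_i$ be the uniform law on the edges in the middle third of block $i$, so that $\nu_i\le10/M$. Give the guards of this block the coefficients $\alpha_k=\nu_i$. Give a site of this block with label $\sigma$ the coefficients
$$\alpha_k=\frac{\beta_\sigma/M-2\theta\nu_i}{1-2\theta},$$
which form a probability mass function by the choice of $\theta$. At $0$ and $n$ use $\beta_\sigma/M$ for the piece $\sigma$ placed there, and at unoccupied sites use $\nabla^r$.

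Then $\sum_k\mu_t(k)\alpha_k=\sum_\sigma m_\sigma\beta_\sigma/M$. By (\ref{eq:flux}),
$$\frac{\partial}{\partial t}\mu_t((e,\infty))=n\sum_k\mu_t(k)\alpha_k(e).$$
The first assumption shows that $\mu_t$ has total mass $1$ and the right end values. Multiplying the last equation by $\nabla^rf(e)$ and summing over $e$ gives (\ref{eq:transl}).
\end{proof}

\section{A travelling pulse}\label{sec:pulse}

In this section $\omega$ is a concave weight with $\int_1^\infty\omega(x)x^{-2}dx\le1$. The letters $c,C$ denote positive absolute constants, which may change from line to line. In particular they do not depend on $\omega$ or $K$. A \emph{bounded combination} is a linear combination with coefficients at most $C$ in absolute value. We first choose the shape of the pulse.

\begin{lem}\label{lem:profile}
There is a continuous function $w>0$ on $(0,\infty)$, with $w(x)/\sqrt x$ non-decreasing and $w(x)/x$ non-increasing, such that
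$$c(\sqrt x+\omega(x))\le w(x)\le Cx/\log(2x)\qquad\mbox{for }x\ge1.$$
With $w(0)=0$, there is also an even probability density $\rho$, extending to an entire function, such that
\begin{equation}\label{eq:rho}
ce^{-Cw(|x|)}\le\rho(x)\le Ce^{-2000w(|x|)},\qquad|\rho^{(m)}(x)|\le10^{-m}\rho(x)\quad\mbox{for all }m\ge0.
\end{equation}
\end{lem}

\begin{proof}
Put $w_0(x)=\sqrt x\,\big(1+\sup_{1\le u\le\max(x,1)}\omega(u)/\sqrt u\big)$. Since $\omega(u)/u$ is non-increasing, for $x\ge1$ we have
$$w_0(x)/x=x^{-1/2}+\sup_{u\ge1}\omega(u)\min\big(1/u,1/\sqrt{ux}\big).$$
So $w_0$ has both monotonicity properties. Bounding the supremum in the definition by a sum over dyadic $u$ gives
$$\sum_{j\ge0}2^{-j}w_0(2^j)\le C+C\sum_{j\ge0}2^{-j}\omega(2^j)\le C.$$
The terms on the left are non-increasing, so $w_0(x)\le Cx/\log(2x)$ for $x\geq1$.

The function $g(u)=\frac12(1+u^{-1}\sin u)$ satisfies $g\ge1/4$ and $|g^{(m)}|\le1/4$ for $m\ge1$. Moreover $-\log g(u)$ is comparable to $\min(u^2,1)$. Let $N_j=\lceil w_0(2^j)\rceil$, and fix an absolute $\epsilon>0$ with $\epsilon\sum_j2^{-j}N_j\le1/10$. Take $\rho(x)$ proportional to
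$$\prod_{j\ge0}g(\epsilon2^{-j}x)^{N_j}.$$
The product converges locally uniformly in the plane, and Leibniz's rule gives the derivative bounds. Minus its logarithm is comparable to $\sum_jN_j\min(4^{-j}x^2,1)$. For $|x|\ge1$ this sum is comparable to $w_0(|x|)$, by the two monotonicity properties. Finally take $w$ to be a small absolute multiple of $w_0$.
\end{proof}

Let $\Psi(x)=\int_{-\infty}^x(x-u)\rho(u)\,du$, so that $\Psi''=\rho$. From (\ref{eq:rho}) and the evenness of $\rho$,
\begin{equation}\label{eq:Psi}
\Psi(x)-\Psi(-x)=x,\qquad\Psi'\ge10\rho,\qquad|\Psi^{(m)}(-|x|)|\le Ce^{-1600w(|x|)}\quad(m\ge0).
\end{equation}

We will move the pulse by applying second-order differential operators in turn. The next lemma chooses them so that their errors do not accumulate.

\begin{lem}\label{lem:order}
There are real numbers $\theta_1,\theta_2,\dots$ such that the polynomials $P_a(z)=\prod_{j=1}^a(1-2z\cos\theta_j+z^2)$ satisfy, for all $a\ge0$,
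$$e^{az/2}P_a(z)=\sum_{m\ge0}e_{a,m}z^m,\qquad e_{a,0}=1,\qquad|e_{a,m}|\le C2^m.$$
\end{lem}

\begin{proof}
Let $\theta(u)$ be the inverse of $\theta\mapsto(\theta+\frac12\sin\theta)/(2\pi)$, and put $\theta_j=\theta(j\sqrt2)$. For $|z|\le1/2$, the function
$$f_z(u)=-2\sum_{m\ge1}z^m\cos(m\theta(u))/m$$
is a logarithm of $1-2z\cos\theta(u)+z^2$. It has period $1$, and the substitution $du=(1+\frac12\cos\theta)\,d\theta/(2\pi)$ shows that its mean is $-z/2$. Its Fourier coefficients are $O(|m|^{-3})$, uniformly in $z$.

The distance from $m\sqrt2$ to $\Z$ is at least $c/|m|$, so $|\sum_{j\le a}e^{2\pi{\rm i}mj\sqrt2}|\le C|m|$ for $m\ne0$. Hence $\sum_{j\le a}f_z(j\sqrt2)=-az/2+O(1)$. The result follows from Cauchy's estimates.
\end{proof}

Next we fix the scales. Let $K$ be a positive integer, and write $t=s/K$ and $B_j(s)=b_{K,t}(j)$. For real $k\in(0,K)$, define $d_k,r_k,Y_k,\gamma_k$ by
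$$d_k=\frac{k(K-k)}K,\qquad Y_k=w(r_k)=\frac{r_k^2}{d_k},\qquad\gamma_k=e^{-Y_k},$$
and put $\gamma_0=\gamma_K=1$. The radius $r_k$ is well defined because $r^2/w(r)$ increases continuously from $0$ to $\infty$.

As functions of $d=d_k$, both $r$ and $Y$ increase, while $r/d$ and $Y/d$ do not. Since $|d_{k'}-d_k|\le|k'-k|$, it follows that
\begin{equation}\label{eq:slow}
|r_{k'}/r_k-1|\le|k'-k|/d_k,\qquad|Y_{k'}/Y_k-1|\le|k'-k|/d_k.
\end{equation}
In particular $\gamma_{k'}\le C\gamma_k$ for $|k'-k|\le1$. As $d\to\infty$, Lemma \ref{lem:profile} gives $r/d\to0$ and $Y\ge cd^{1/3}$, uniformly in $\omega$.

We measure errors using
$$I_k(s)=k\log\frac ks+(K-k)\log\frac{K-k}{K-s}=\int_k^s\frac{u-k}{d_u}\,du,\qquad E_k(s)=\gamma_k^2e^{-2I_k(s)}.$$
Note that $E_k$ vanishes at $s=0$ and $s=K$. With $x=s-k$, we have
\begin{align}
&\frac{x^2}{2(d_k+|x|)}\le I_k(s),\qquad I_k(s)\le\frac{x^2}{2(d_k-|x|)}\quad\mbox{if }|x|<d_k,\label{eq:I1}\\
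&I_{k'}\ge\tfrac12I_k-(k'-k)^2/d_k\quad\mbox{if }|k'-k|\le d_k/4,\label{eq:I2}\\
&I_{k'}(s)\ge\tfrac14I_k(s)\quad\mbox{if }|k'-k|\le\tfrac14\min(|x|,d_k).\label{eq:I3}
\end{align}
The first line follows from the integral formula. For the second, use $\partial_k^2I_k=1/d_k$ to bound $I_k-2I_{k'}+I_{2k'-k}$, and discard $I_{2k'-k}\ge0$. The third follows from the first two.

If $Z$ is $K/N'$ times a variable with law $b_{N',t}$, then Chernoff's bound reads $\pr(Z\ge k)\le e^{-(N'/K)I_k(s)}$ for $k\ge s$, and similarly for the lower tail. In the other direction, Stirling's formula gives $B_j\ge c(1+d_j)^{-1/2}e^{-I_j}$ for $0<j<K$. Together with (\ref{eq:I2}), this shows that for fixed $A$ and $\epsilon>0$,
\begin{equation}\label{eq:negl}
e^{-\epsilon Y_k-2I_k}=o(B_j)\quad\mbox{and}\quad E_k=o(\gamma_jB_j)\qquad\mbox{if }|j-k|\le A\mbox{ and }d_k\to\infty,
\end{equation}
uniformly in $s$.

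\begin{defi}
A finite family of polynomials in $s$, each given a position in $[0,K]$, is local if it has at most $C$ members in each unit interval, and the derivative of each member is a bounded combination of the members within distance $1$ of it.
\end{defi}

Put $\Lambda=10^6$ and $N=\Lambda K$. By (\ref{eq:hjy}), $D$ acts on the coefficients of a polynomial in the basis $(b_{N,t}(j))_j$ as $\Lambda\nabla_N$. It therefore multiplies their supremum norm by at most $2\Lambda$, and widens their support by at most one on each side. In particular the polynomials
\begin{equation}\label{eq:fine}
\gamma_{j/\Lambda}^2\,b_{N,t}(j),\quad\mbox{at positions }j/\Lambda\qquad(0\le j\le N),
\end{equation}
form a local family.

\begin{prop}\label{prop:pulse}
There is an absolute constant $d_*$ with the following property. For every $K$, there are a local family $\mathcal V$ and polynomials $Q_k$, indexed by the integers $k$ with $d_k\ge d_*$, such that, with $x=s-k$:
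\begin{enumerate}
\item For $m=0,1$,
\begin{align*}
|D^m(Q_k-\Psi(x))|&\le\rho(x)/10+CE_k&&\mbox{if }|x|\le2r_k/3,\\
|D^m(Q_k-x_+)|&\le CE_k&&\mbox{if }|x|\ge r_k/3.
\end{align*}
\item $D^2Q_k$ is a bounded combination of the members of $\mathcal V$ at position $k$.
\item $\mathcal V$ consists of (\ref{eq:fine}) and of further members at positions $k$ with $d_k\ge d_*/2$. Every member $v$ at a position $k\in(0,K)$ satisfies
\begin{equation}\label{eq:envelope}
|v|\le C\rho(x)\one\{|x|\le r_k/3\}+CE_k.
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
The members (\ref{eq:fine}) satisfy (\ref{eq:envelope}) by Chernoff's bound. We construct the others in segments. Fix an integer $\kappa$ with $d_\kappa\ge d_*$, where $d_*$ is chosen last. Write $d,r,Y,I$ for the quantities at $\kappa$, and put $y=s-\kappa$.

\medskip\noindent{\bf Step 1: a polynomial approximation to $\Psi$.}
Let $\ell=\lceil d\rceil+2$, $N'=N-\ell$ and $\Lambda'=N'/K\ge\Lambda-1$. With $Z$ as above, define the polynomials
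$$W^\pm=\pr(\pm(Z-\kappa)>r),\qquad W=1-W^+-W^-.$$
Let $T$ be the Taylor polynomial of $\Psi$ at $0$ of degree $\ell-1$, and put
$$F=W\,T(y)+W^+y.$$
Consider $\Delta_-=F$ in the zone $y\le-r/4$, then $\Delta_0=F-\Psi(y)$ in the zone $|y|\le3r/4$, and $\Delta_+=F-y$ in the zone $y\ge r/4$. We claim that each satisfies, in its own zone,
\begin{equation}\label{eq:Delta}
|D^m\Delta|\le C_1^{m+1}e^{-10Y-10I}\qquad\mbox{whenever }\min(m,|y|)\le d/2,
\end{equation}
for an absolute constant $C_1$.

By (\ref{eq:hjy}), for any set $S$ we have
$$|D^m\pr(Z\in S)|\le(2\Lambda)^m\,\pr\big({\rm dist}(Z,S)\le m/\Lambda'\big).$$
We draw two consequences. First,
\begin{equation}\label{eq:W1}
|D^mW^\pm|\le C^{m+1}e^{-400Y}\qquad\mbox{if }\pm y\le3r/4.
\end{equation}
For $m\ge r$ this is immediate, since $Y\le r$. For $m<r$ it follows from Chernoff's bound at $\kappa\pm7r/8$, where (\ref{eq:I1}) gives an exponent of at least $\Lambda'Y/192$. Second,
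\begin{equation}\label{eq:W2}
|D^mW|+|D^mW^\mp|\le C^{m+1}e^{-400I}\qquad\mbox{if }\pm y\ge8r\mbox{ and }\min(m,|y|)\le d/2.
\end{equation}
For $m\ge|y|$ this is immediate, since then $I\le y^2/d\le m$. For $m<|y|$ we have $r+m/\Lambda'\le\frac14\min(|y|,d)$, so Chernoff's bound and (\ref{eq:I3}) apply.

By (\ref{eq:I1}), $|y|\le d+4I$. Taylor's formula and (\ref{eq:rho}) therefore give, for every $m$,
$$|D^m(T-\Psi)(y)|\le C10^{-d}e^{|y|}\le Ce^{-d+4I}.$$
Writing $\mathcal R=W\cdot(T-\Psi)(y)$, we have by (\ref{eq:Psi})
$$\Delta_-=\mathcal R+W\Psi(y)+W^+y,\qquad\Delta_+=\mathcal R+W\Psi(-y)-W^-y,$$
$$\Delta_0=\mathcal R-W^-\Psi(y)-W^+\Psi(-y).$$
We apply Leibniz's rule to each term, noting that $1+|y|\le Ce^{Y+I}$.

If $|y|\le8r$ then $I\le33Y$, so a bound $C^{m+1}e^{-340Y}$ suffices. For $\mathcal R$ it holds because $Y=o(d)$. For $W\Psi(-|y|)$ it follows from (\ref{eq:Psi}) and $w(r/4)\ge Y/4$. For the other terms it follows from (\ref{eq:W1}). If $|y|\ge8r$ then $I\ge Y$, and (\ref{eq:W2}) covers every term. This proves (\ref{eq:Delta}).

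\medskip\noindent{\bf Step 2: moving the pulse.}
Fix a large absolute integer $L\ge\max(\Lambda,4C_1)$, and let $a_0=\lfloor d/30\rfloor$. For $0\le a\le2a_0$ put
$$F_a=P_a(D/L)F,\qquad k=\kappa+\frac a{2L},\qquad x=s-k.$$
By (\ref{eq:slow}), the values $d_k,r_k,Y_k$ are within $1\%$ of $d,r,Y$. For an entire function $f$, Taylor's formula gives
\begin{equation}\label{eq:shift}
\big(P_a(D/L)f\big)(s)=\sum_{j\ge0}e_{a,j}L^{-j}f^{(j)}(\kappa+x).
\end{equation}
Take $\Delta=\Delta_0$ when $|x|\le2r_k/3$, or $\Delta=\Delta_\pm$ when $\pm x\ge r_k/3$. We claim that
\begin{equation}\label{eq:moved}
|D^mP_a(D/L)\Delta|\le CE_k\qquad\mbox{for }m\le3.
\end{equation}

Suppose that $|x|\le d/2$. Then $\kappa+x$ lies in the zone of $\Delta$, and (\ref{eq:Delta}) applies there to derivatives of all orders. By (\ref{eq:shift}) and Lemma \ref{lem:order}, the left side of (\ref{eq:moved}) is at most $Ce^{-10Y-10I(\kappa+x)}$. By (\ref{eq:I1}), $10I(\kappa+x)\ge10x^2/(3d)\ge2I_k(s)$, as required.

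Suppose that $|x|>d/2$. Then $|y|\ge d/3$ and $I(s)\ge d/24\ge a_0$. Only derivatives of order at most $4a_0+3\le d/2$ occur, so (\ref{eq:Delta}) applies at $s$ itself. The left side of (\ref{eq:moved}) is at most
$$C(1+C_1/L)^{4a_0}e^{-10Y-10I}\le Ce^{-10Y-9I}.$$
Since $I\ge I_k/4$ by (\ref{eq:I3}), the claim follows.

It remains to apply $P_a(D/L)$ to the functions $\Psi(y)$ and $y$, which we do using (\ref{eq:shift}). Together with (\ref{eq:rho}) and (\ref{eq:moved}), this shows that $D^2F_a$ and $D^3F_a$ satisfy (\ref{eq:envelope}).

When $a\le a_0$ and $k$ is an integer, define
$$Q_k=F_a-e_{a,1}L^{-1}DF_a.$$
The series $(1-e_{a,1}z)\sum_je_{a,j}z^j$ has constant term $1$ and no linear term. Its $j$th coefficient is at most $C2^j$, with $C$ independent of $L$. So the operator taking $F$ to $Q_k$ takes $y$ exactly to $x$. It takes $\Psi(y)$ to $\Psi(x)$ plus an error which, like its derivative, is at most $\rho(x)\sum_{j\ge2}C(2/L)^j$. This is at most $\rho(x)/10$ for large $L$. Part 1 now follows from (\ref{eq:moved}).

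For an absolute constant $\lambda\ge1$ chosen below, put $H_a=\lambda^{-(a-a_0)_+}D^2F_a$. For $a<2a_0$, add $H_a$ and $DH_a$ to $\mathcal V$ at position $\kappa+a/(2L)$. This gives Part 2. The identity
$$D^2F_a=L^2(F_{a+1}-F_a)+2L\cos\theta_{a+1}\,DF_a$$
shows that $D(DH_a)$ is a bounded combination of $H_a$, $DH_a$ and $H_{a+1}$. To obtain a local family, we still have to deal with the last polynomial $u_0=H_{2a_0}$.

\medskip\noindent{\bf Step 3: ending the segment.}
By the definition of $F$,
$$D^2F=\sum_{|j-\Lambda'\kappa|\le\Lambda r+3}b_{N',t}(j)\sum_{m<\ell}c_{j,m}\frac{y^m}{m!},\qquad|c_{j,m}|\le C.$$
To expand this in the basis $(b_{N,t}(j))_j$, write $y^m=((K-\kappa)t-\kappa(1-t))^m(t+(1-t))^{\ell-m}$, and use repeatedly
$$t\,b_{N'',t}(j)=\frac{j+1}{N''+1}b_{N''+1,t}(j+1),\qquad(1-t)b_{N'',t}(j)=\frac{N''+1-j}{N''+1}b_{N''+1,t}(j).$$
All indices stay within $2d$ of $\Lambda\kappa$. Each factor $y$ therefore multiplies the sum of the absolute values of the coefficients by at most $8d$, and each other factor by at most $2$. So the coefficients of $D^2F$ are at most $Cd\,2^\ell e^{8d}$.

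It follows that the coefficients of $D^2F_{2a_0}$ are at most $e^{Cd}$. We choose $\lambda$ so that those of $u_0$ are at most $e^{-d}$. They are supported within $q=\lfloor3d\rfloor$ of $j_0=\lfloor\Lambda(\kappa+a_0/L)\rfloor$.

We now remove $u_0$ by a chain of polynomials. The chain first runs left to the edge of the support, and then sweeps across it. For $0\le a\le q$, let $u_a=(D/2\Lambda)^au_0$, placed at $(j_0-2a)/\Lambda$. For $a\ge0$, obtain $u_{q+a+1}$ from $Du_{q+a}/(2\Lambda)$ by deleting the three terms whose indices are within $1$ of $j_0-2q+2a$. Place $u_{q+a}$ at $(j_0-2q+2a)/\Lambda$.

By induction, the coefficients of $u_{q+a}$ are supported in $[j_0-2q+2a,\,j_0+2q+a]$. Hence $u_{5q+1}=0$. Add $u_0,\dots,u_{5q}$ to $\mathcal V$.

Throughout the chain, the coefficients are at most $e^{-d}$ and the indices are within $20d$ of $\Lambda\kappa$. Since $Y=o(d)$, the deleted terms are bounded multiples of nearby members (\ref{eq:fine}). So every derivative has the required form. If $u_a$ has position $k$, then Chernoff's bound and (\ref{eq:I2}) give
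$$|u_a|\le e^{-d}\sum_{|j-\Lambda\kappa|\le20d}e^{-4I_{j/\Lambda}}\le Cd\,e^{-d/2}e^{-2I_k}\le CE_k,$$
which is (\ref{eq:envelope}).

\medskip\noindent{\bf Step 4: covering the interval.}
The segment starting at $\kappa$ defines $Q_k$ for the integers in $[\kappa,\kappa+a_0/(2L)]$. Start with the least $\kappa$ such that $d_\kappa\ge d_*$. Start each new segment at the first integer not yet covered, for as long as $d_\kappa\ge d_*$.

Consecutive starting points are at least $cd_\kappa$ apart. The members of a segment lie within $d_\kappa/100$ of its start, with at most $C$ in each unit interval. Hence each unit interval meets at most $C$ segments, and $\mathcal V$ is local.
\end{proof}

Since $\Psi(x)-x_+=\Psi(-|x|)$, Part 1 and (\ref{eq:Psi}) also give
\begin{equation}\label{eq:Qtail}
|Q_k-x_+|\le Ce^{-1600w(|x|)}\one\{|x|\le r_k/3\}+CE_k.
\end{equation}

\section{Proof of the translation theorem}\label{sec:proof}

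We keep the notation of Section \ref{sec:pulse}. We will fix a large absolute integer $A$, and then a large absolute multiple $h$ of $A$. Let $K\ge10h$ be a multiple of $A$, and take as nodes
$$k_0=0,\quad k_1=h,\quad k_2=h+A,\quad\dots,\quad k_{J-1}=K-h,\quad k_J=K.$$
Every interior node has $d_k\ge0.9h$. The notation $o(\cdot)$ refers to $h\to\infty$ with $A$ fixed, uniformly in everything else.

Let $S_k=\sum_j(j-k)_+B_j$ be the binomial counterpart of $Q_k$. Put $U_0=s$, $U_K=0$ and, at interior nodes,
$$U_k=\gamma_kS_k+(1-\gamma_k)Q_k.$$
This will be the expectation of $(X-k)_+$, where $X$ is the position of the moving mass on the coarse interval. Define
$$p_i^-=\frac{U_{k_{i-1}}-U_{k_i}}{g_{i-1}}-DU_{k_i}\quad(i\ge1),\qquad p_i^+=DU_{k_i}-\frac{U_{k_i}-U_{k_{i+1}}}{g_i}\quad(i\le J-1),$$
with $p_0^-=p_J^+=0$. Put $p_i=p_i^-+p_i^+$ and $G_l=p_l^++p_{l+1}^-=DU_{k_l}-DU_{k_{l+1}}$. Then
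\begin{equation}\label{eq:Dp}
Dp_i^-=G_{i-1}/g_{i-1}-D^2U_{k_i},\qquad Dp_i^+=D^2U_{k_i}-G_i/g_i.
\end{equation}
At an interior node, Proposition \ref{prop:pulse} gives $U_k(0)=DU_k(0)=0$, $U_k(K)=K-k$ and $DU_k(K)=1$. Hence the first assumption of Proposition \ref{prop:realize} holds. Summation also gives
\begin{equation}\label{eq:potential}
\sum_jp_j=1,\qquad\sum_j(k_j-k_i)_+\,p_j=U_{k_i}.
\end{equation}

By (\ref{eq:hjy}), $DS_k=\sum_{j>k}B_j+(1-k/K)B_k$. So if $U$ is replaced by $S$ in the definitions of $p_i^\pm$ at an interior node $k=k_i$, we obtain
$$\Sigma_i^-=\sum_{0<j<g_{i-1}}\frac j{g_{i-1}}B_{k-g_{i-1}+j}+\frac kKB_k,\qquad
\Sigma_i^+=\sum_{0<j<g_i}\frac j{g_i}B_{k+g_i-j}+\frac{K-k}KB_k.$$

\begin{lem}\label{lem:positive}
If $A$ and then $h$ are large enough, then at every interior node $k=k_i$, with $x=s-k$,
$$p_i^\pm\ge\tfrac12\gamma_k\Sigma_i^\pm+\tfrac1{10}\rho(x)\one\{|x|\le r_k/2\}.$$
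Moreover $p_0^+\ge0$ and $p_J^-\ge0$.
\end{lem}

\begin{proof}
Replacing $U_k$ by $U_k-(s-k)$ and reflecting both $s$ and $k$ about $K/2$ exchanges $p^+$ with $p^-$. It preserves the family $S_k$ and the estimates in Part 1 of Proposition \ref{prop:pulse}. So it is enough to treat $p_i^-$. Write $d,r,Y$ for the quantities at $k$. Since $\Sigma_i^-\ge B_{k-1}/2$, Equation (\ref{eq:negl}) shows that $E_k$ and $E_{k-A}$ are $o(\gamma_k\Sigma_i^-)$.

\medskip\noindent{\bf The case $i\ge2$.} With $\Theta=(Q_{k-A}-Q_k)/A-DQ_k$, we have
\begin{equation}\label{eq:three}
p_i^-=\gamma_k\Sigma_i^-+(1-\gamma_k)\Theta+\frac{\gamma_{k-A}-\gamma_k}A(S_{k-A}-Q_{k-A}).
\end{equation}
For $|x|>r/2$, Proposition \ref{prop:pulse} gives $\Theta=O(E_k+E_{k-A})$. For $|x|\le r/2$ it gives
$$\Theta\ge\frac1A\int_0^A(A-u)\rho(x+u)\,du-\frac{\rho(x+A)}{10A}-\frac{\rho(x)}5-C(E_k+E_{k-A}).$$
We keep only the first and last unit intervals of the integral, and use $|\rho'|\le\rho/10$. The first term is then at least $e^{-1/10}\big(\frac34\rho(x)+\rho(x+A)/(2A)\big)$. Therefore
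\begin{equation}\label{eq:Theta}
(1-\gamma_k)\Theta\ge\tfrac15\rho(x)\one\{|x|\le r/2\}-o(\gamma_k\Sigma_i^-).
\end{equation}

Put $V=S_{k-A}-(x+A)_+$, which is non-negative by Jensen's inequality. By (\ref{eq:slow}), the last term of (\ref{eq:three}) has absolute value at most
\begin{equation}\label{eq:exchange}
2\gamma_k(r/d)^2\big(V+|Q_{k-A}-(x+A)_+|\big).
\end{equation}
Since $w(c_1r)\le\sqrt{c_1}\,Y$, there is an absolute $c_1\in(0,1/4)$ such that $\rho(x)\ge ce^{-Y/2}$ for $|x|\le c_1r$. In that region $V\le\sqrt{d_s}\le d$, so (\ref{eq:Qtail}) shows that (\ref{eq:exchange}) is $o(\rho(x))$.

Now suppose that $|x|\ge c_1r$. Where the indicator in (\ref{eq:Qtail}) for $Q_{k-A}$ is non-zero, the monotonicity of $w(x)/x$ and (\ref{eq:I1}) give
$$w(|x+A|)\ge|x+A|\,r_{k-A}/d_{k-A}\ge\max(I_{k-A},\,cY_{k-A}).$$
So by (\ref{eq:negl}), the part of (\ref{eq:exchange}) involving $Q_{k-A}$ is $o(\gamma_k\Sigma_i^-)$.

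To bound $V$, put $q=e^{-c_1r/(2d)}$. If $x\le-c_1r$ and $j\ge k-A$, then
$$\frac{B_{j+1}}{B_j}\le\frac{(K-j)s}{j(K-s)}=\exp\left(-\int_s^j\frac{du}{d_u}\right)\le q.$$
In this case $V=\sum_{j\ge1}jB_{k-A+j}$, and $q^{-j}B_{k-A+j}$ is non-increasing in $j$. The terms with $j<A$ therefore make up at least the fraction $\sum_{j<A}jq^j/\sum_{j\ge1}jq^j$ of $V$. This gives
\begin{equation}\label{eq:Vbound}
\Sigma_i^-\ge\tfrac12(A-1)\,q^A(1-q)^2\,V.
\end{equation}
If instead $x\ge c_1r$, then in the same way $B_{j-1}\le qB_j$ for $j\le k$. In this case $V=\sum_{j\ge1}jB_{k-A-j}\le B_{k-A}/(1-q)^2$ and $\Sigma_i^-\ge\frac12(A-1)B_{k-A}$, so (\ref{eq:Vbound}) holds again.

Fix $A\ge100/c_1^2$. Since $r/d\to0$, Equation (\ref{eq:Vbound}) gives $2(r/d)^2V\le\Sigma_i^-/4$ for large $h$. Substituting these bounds and (\ref{eq:Theta}) in (\ref{eq:three}) completes this case.

\medskip\noindent{\bf The case $i=1$.} Here $p_1^-=\gamma_h\Sigma_1^-+(1-\gamma_h)\Theta$, with $\Theta=(s-Q_h)/h-DQ_h$. For $|x|>r/2$, Proposition \ref{prop:pulse} gives $\Theta\ge-CE_h$. For $|x|\le r/2$, it combines with (\ref{eq:Psi}) to give
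$$\Theta\ge\Psi'(-x)-\Psi(-x)/h-\rho(x)/5-CE_h.$$
By convexity, $\Psi(-x)\le\Psi(-r)+2r\Psi'(-x)$. In this region $\Psi(-r)\le Ce^{-1600Y}\le CE_h$. Since $r/h\to0$ and $\Psi'\ge10\rho$, we obtain (\ref{eq:Theta}) again, and this case follows.

Finally, $D(e^{s/h}p_0^+)=-e^{s/h}p_1^-/h\le0$ and $p_0^+(K)=0$. Hence $p_0^+\ge0$, and $p_J^-\ge0$ by symmetry.
\end{proof}

We now fix $A$ and $h$, and allow the absolute constants to depend on them.

\begin{proof}[{\bf Proof of Theorem \ref{thm:upper}}]
We may take $\omega$ to be constant beyond $n$. Since $\omega(x)/x$ is non-increasing, we then have
$$\int_n^\infty\frac{\omega(x)}{x^2}\,dx=\frac{\omega(n)}n\le\frac1{\log n}\int_1^n\frac{\omega(x)}{x^2}\,dx.$$
By Jensen's inequality and a rescaling of $\omega$, it is enough to assume that $\int_1^\infty\omega(x)x^{-2}dx\le1$ and to find a translation of bounded range with
\begin{equation}\label{eq:goal}
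\sum_k\mu_t(k)e^{c\,\omega(|k-nt|)}\le C.
\end{equation}
For bounded $n$ the binomial translation does this, because $\omega(n)\le n\omega(1)\le n$. For large $n$ we apply Proposition \ref{prop:realize}.

\medskip\noindent{\bf Step 1: assigning the members.}
Enlarge $\mathcal V$ by adding $\gamma_jB_j$ at position $j$, for $0\le j\le K$. The family is still local. Since $D^2S_k$ is a bounded combination of $B_{k-1},B_k,B_{k+1}$, each $D^2U_{k_i}$ is a bounded combination of members within distance $1$ of $k_i$.

The members at position $0$ are $B_0$ and $b_{N,t}(0)$, and we subtract $p_0^+$ from each. Similarly we subtract $p_J^-$ from the two members at position $K$. We then assign every member to one of the functions $p_i^\pm$ with $1\le i\le J-1$:
\begin{itemize}
\item Members in $[0,h)$ go to $p_1^-$, and members in $(K-h,K]$ go to $p_{J-1}^+$.
\item A member strictly between interior nodes $k_i$ and $k_{i+1}$ goes to $p_i^+$ if $k_i$ is nearer, and to $p_{i+1}^-$ otherwise.
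\item A member at $k_i$ goes to $p_i^+$ if $k_i\le K/2$, and to $p_i^-$ otherwise.
\end{itemize}
Each $p_i^\pm$ receives between $1$ and $C$ members. We claim that there is an absolute $C_2$ such that
\begin{equation}\label{eq:dominate}
|v|\le C_2\,p_i^\pm\qquad\mbox{whenever $v$ is assigned to $p_i^\pm$.}
\end{equation}
For members in $[h,K-h]$, this follows from Lemma \ref{lem:positive}. For $\gamma_jB_j$ we use the formula for $\Sigma_i^\pm$. For the others we use (\ref{eq:envelope}), (\ref{eq:negl}) and $|\rho'|\le\rho/10$.

By symmetry, it remains to consider members in $[0,h)$. Since $h$ is fixed, it suffices to bound them by $C\sum_{0<j<h}B_j$. This is clear for $\gamma_jB_j$ with $0<j<h$. Any other member at a position $k\in(0,h]$ is at most $Ce^{-\lambda I_k}$, for some $\lambda\in\{2,\Lambda\}$ with $\lambda k\ge1$. For (\ref{eq:fine}) this is Chernoff's bound, and otherwise it follows from (\ref{eq:envelope}). Since $K\ge10h$,
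\begin{equation}\label{eq:edge}
e^{-\lambda I_k}\le Cs^{\lambda k}(1-t)^{1.8K}\le Cs^{\lambda k-1}e^{-0.8s}B_1\le CB_1.
\end{equation}

The two modified members at position $0$ vanish at $s=0$. They have bounded derivatives, because $Dp_0^+=-G_0/h$ and $0\le G_0\le1$. On $[0,2h]$ they are therefore at most $Cs\le CB_1$ in absolute value. On $[2h,K]$ we have $b_{N,t}(0)\le B_0\le B_1$, while
$$p_0^+=\frac{U_h-(s-h)}h\le\sum_{j<h}B_j+CE_h,$$
and $E_h\le CB_1$ by (\ref{eq:edge}). This proves (\ref{eq:dominate}).

\medskip\noindent{\bf Step 2: the pieces.}
If $v_1,\dots,v_T$ are assigned to $p_i^\pm$, split $p_i^\pm$ into the $2T$ pieces
$$\frac{p_i^\pm+v_j/C_2}{2T},\qquad\frac{p_i^\pm-v_j/C_2}{2T}\qquad(1\le j\le T).$$
These are non-negative by (\ref{eq:dominate}). Both $p_i^\pm$ and the $v_j$ are bounded combinations of them. Attach them to node $i$, and to gap $i-1$ for $p_i^-$ or gap $i$ for $p_i^+$. The pieces at the end nodes are $p_0^+$ and $p_J^-$.

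By locality and (\ref{eq:Dp}), the derivative of a piece at an interior node $i$ is a bounded combination of $p_{i-1}^+,p_i^-,p_i^+,p_{i+1}^-$ and the members assigned to them. This is the second assumption of Proposition \ref{prop:realize}, with an absolute $\Gamma$.

For large $n$, we can choose a multiple $K\ge10h$ of $A$ with $M_0\le n/K\le2M_0$. We obtain an $n$-translation on $[0,n]$ for a derivative of absolute range. Its mean is $nt$, since $\nabla$ maps the identity function to $1$.

\medskip\noindent{\bf Step 3: concentration.}
Let $k$ be an interior node, and put $x=s-k$. We have $B_j(s)\le B_j(k)e^{-I_k(s)}$ when $k$ lies between $s$ and $j$. Hence $0\le S_k-x_+\le\sqrt{d_k}\,e^{-I_k}$. Combining this with (\ref{eq:Qtail}),
$$|U_k-x_+|\le Ce^{-w(|x|)}+Ce^{-Y_k/2-I_k}\le Ce^{-w(|x|)/4}.$$
In the last step we used $Y_k\ge w(|x|)$ for $|x|\le r_k$, and $I_k\ge|x|r_k/(4d_k)\ge w(|x|)/4$ for $|x|\ge r_k$.

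By (\ref{eq:potential}), $p_{i+1}\le U_{k_i}$ and $p_{i-1}\le U_{k_i}-(s-k_i)$. The gaps are bounded, and $w$ is subadditive because $w(x)/x$ is non-increasing. Therefore
$$p_i(s)\le Ce^{-w(|k_i-s|)/4}\qquad\mbox{for all }i.$$
The mass $p_i(Kt)$ is placed on sites $k$ with $|k-nt|\le2M_0(|k_i-s|+1)$. On those sites $\omega(|k-nt|)\le C(w(|k_i-s|)+1)$. Since $w(x)\ge c\sqrt x$ for $x\ge1$, summing over $i$ gives (\ref{eq:goal}).
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor}}]
For $n=1$ we use the binomial translation throughout. Part 1 follows from Theorem \ref{thm:upper} with $\omega(x)=c_0\sqrt x/2$. Part 2 follows from Theorem \ref{thm:upper}, and from Theorem \ref{thm:lower} on letting $n\to\infty$.

For Part 3, Theorem \ref{thm:upper} attains $x/\lambda$ with $\lambda=c_0^{-1}\log n$, while Theorem \ref{thm:lower} forces $\lambda\ge\log(n/4)/100$. By Hoeffding's inequality the binomial translation attains $(x/\lambda)^2$ with $\lambda=C\sqrt n$, while Theorem \ref{thm:lower} forces $\lambda^2\ge(n/4-1)/100$.
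\end{proof}

\end{document}
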